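# Compress-Forward with Computation and User Cooperation for the Two-Way Relay Channel: Gaussian Capacity to within Half a Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend compress-forward without Wyner-Ziv binning for the two-way relay channel in two ways. The relay recovers a finite-field sum of the users' auxiliary sequences before it compresses, and one user may decode the compression index and help to forward it. The resulting inner bound for discrete memoryless channels contains the region of Zhong and Vu and the noisy network coding region. For the real scalar full-duplex Gaussian channel with arbitrary gains, direct links included, it is within 1/2 bit per user of the cut-set bound. With Gaussian inputs and quantizers, the worst-case gap is $\frac12\log_23\approx0.792$ bit for noisy network coding and is infinite for the Zhong-Vu region. The half bit is attained by restricted encoders, which ignore past outputs, and we prove that no smaller constant holds for such encoders, whatever the relay does. On one family of high-SNR channels, the cooperative scheme outperforms every code with restricted encoders. On another, the new bound is asymptotically optimal among all codes. For arbitrary encoders we show that the best constant lies between 0.347 and 1/2 bit.

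## I. Introduction

In the two-way relay channel (TWRC), two users exchange messages, and a third node that hears both of them assists. One basic strategy is the compress-forward scheme of Cover and El Gamal [2], which Rankov and Wittneben adapted to this channel [3]. Zhong and Vu [1] enlarged the resulting region by dropping Wyner-Ziv binning and decoding each message together with the compression index. Their region carries a constraint on the compression rate. Noisy network coding [4] has the same rate bounds without this constraint; see also [5], [6]. Later refinements add a second compression layer [7], partial decoding at the relay [8], [9], or, when there are no direct links, an analog component [10].

For Gaussian channels, such schemes are often compared by their largest gap to the cut-set bound. Half a bit is achievable for the one-way relay channel [11]. Half a bit per user is achievable for the TWRC without direct links [12], [13]. Avestimehr, Sezgin and Tse obtained three bits for their two-way model [14]. Song and Devroye gave a lattice scheme for the channel with direct links, with improved gaps in special cases [15]. We know of no earlier proof of a half-bit gap for all six gains. The difficulty is that one direction may need a fine description of the relay's observation, while the other is harmed by the noise that this description carries.

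This paper eases that conflict with two additions to the scheme of [1], and proves the following.

- Theorem 1 is an inner bound for the discrete memoryless TWRC that contains the regions of [1] and [4].
- Theorem 3 shows that it is within 1/2 bit per user of the cut-set bound on every real scalar Gaussian TWRC, using restricted encoders. The Gaussian regions of [1] and [4] do not have this property (Theorem 4).
- Theorem 5 gives matching converses in three high-SNR settings. They show that 1/2 is the optimal constant for restricted encoders. They also show that Theorem 1 contains rate pairs that no code with restricted encoders achieves, and hence pairs outside the two-way regions of [1], [4], [7]–[9], [15].

The ingredients have the following origins. Recovering a sum from linear syndromes is due to Körner and Marton [16], and its use at a relay is compute-forward [17], [18]. Treating a bin index as shared randomness follows [19]. Cooperation through an overheard index goes back to Cover and Leung [20], and was used for one-way relay channels with feedback or conferencing in [21], [22]. The converses use a two-sided form of Courtade's entropy power inequality [23], for which we include a proof.

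Section II sets up the models. Section III treats the discrete memoryless channel, Section IV treats the Gaussian channel, and Section V concludes.

## II. Channel Models

Logarithms are to base 2, $C(x)=\frac12\log(1+x)$, and $[x]^+=\max\{x,0\}$. For a user $k\in\{1,2\}$, the other user is $\bar k$.

### A. Discrete Memoryless TWRC Model

The channel is a transition law $p(y_1,y_2,y_r|x_1,x_2,x_r)$ on finite alphabets, and all nodes are full-duplex. The messages $M_k\in[1:2^{nR_k}]$ are independent and uniform. At time $i$, user $k$ sends a function of $(M_k,Y_k^{i-1})$ and the relay sends a function of $Y_r^{i-1}$. User $\bar k$ estimates $M_k$ from $(M_{\bar k},Y_{\bar k}^n)$. A pair is *achievable* if it lies in the closure of the set of pairs for which the average error probability can be driven to zero.

The encoder of user $k$ is *restricted* if it depends on $M_k$ alone. The relay is never restricted.

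### B. Gaussian TWRC Model

As in [1], the real Gaussian channel is

$$
\begin{aligned}
Y_1&=g_{12}X_2+g_{1r}X_r+Z_1,\\
Y_2&=g_{21}X_1+g_{2r}X_r+Z_2,\\
Y_r&=g_{r1}X_1+g_{r2}X_2+Z_r,
\end{aligned}\tag{1}
$$

with independent $\mathcal N(0,1)$ noises and expected average power at most $P$ at each node. The direct, uplink and downlink SNRs for message $M_k$ are

$$
S_k=g_{\bar kk}^2P,\qquad A_k=g_{rk}^2P,\qquad B_k=g_{\bar kr}^2P.
$$

Put $N_k=1+S_k$, $F_k=N_k+A_k$ and $D_k=N_k+B_k$.

The cut-set region [26] contains all achievable pairs. It consists of the pairs that satisfy

$$
R_k\le\min\{I(X_k;Y_{\bar k},Y_r|X_{\bar k},X_r),\ I(X_k,X_r;Y_{\bar k}|X_{\bar k})\},\quad k=1,2,\tag{2}
$$

for some joint input law that meets the power constraints. The usual maximum-entropy bounds, with $\rho$ the absolute correlation of $X_k$ and $X_r$, show that (2) implies $2^{2R_k}\le T_k$, where

$$
T_k=\max_{0\le\rho\le1}\min\left\{F_k-\rho^2(S_k+A_k),\ D_k+2\rho\sqrt{S_kB_k}\right\}.\tag{3}
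$$

A region is *within $\delta$ bits* of the cut-set bound if it contains $([R_1-\delta]^+,[R_2-\delta]^+)$ for every $(R_1,R_2)$ in the cut-set region. Its *worst-case gap* is the infimum of the $\delta$ for which this holds for all gains.

## III. Discrete Memoryless Two-Way Relay Channel

### A. Achievable Rate Region

Let $\mathbb F$ be a finite field. Consider finite-valued random variables with $U_1,U_2\in\mathbb F$, $W=U_1+U_2$, and law

$$
p(q)\,p(u_1,x_1|q)\,p(v|q)\,p(u_2,x_2|v,q)\,p(x_r|v,q)\,p(y_1,y_2,y_r|x_1,x_2,x_r)\,p(\hat y_r|y_r,w,x_r,v,q).\tag{4}
$$

All single-letter information quantities for this law are conditioned on $Q$. Define

$$
\begin{aligned}
\Delta&=H(W|Y_r,X_r,V),\\
\Gamma_k&=I(\hat Y_r;Y_r|U_1,U_2,X_1,X_2,X_r,V,Y_{\bar k}),\\
\Phi_k&=H(U_k|V)-\Delta+I(X_k;Y_{\bar k},\hat Y_r|U_1,U_2,X_{\bar k},X_r,V),\\
\Psi_k&=I(X_k,X_r;Y_{\bar k}|X_{\bar k},V)-\Gamma_k-[\Delta-H(U_k|X_{\bar k},Y_{\bar k},V)]^+.
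\end{aligned}\tag{5}
$$

**Theorem 1.** *Fix a law of the form (4).*

*(a) If $V$ is constant, every pair with*

$$
R_k\le[\min\{\Phi_k,\Psi_k\}]^+,\qquad k=1,2,\tag{6}
$$

*is achievable with restricted encoders. This remains true if, for either $k$, the term $\Gamma_k$ is replaced by $I(X_r;Y_{\bar k}|X_1,X_2)$.*

*(b) Let $V$ be arbitrary, and suppose that*

$$
\Gamma_1<I(X_r;Y_2|X_2,V).\tag{7}
$$

*Then (6) is achievable with $\Psi_2$ replaced by*

$$
\Psi_2'=I(X_2,X_r;Y_1|X_1)-\Gamma_2.\tag{8}
$$

*Here the encoder of user 1 is restricted, and that of user 2 uses its past outputs.*

*Proof.* We first treat constant $U_1,U_2$ in items 1)–4), starting with part (b). Item 5) then deduces the general case.

The variable $Q$ is handled by coded time sharing and is suppressed. Put $K_k=I(\hat Y_r;X_1,X_2,Y_{\bar k}|X_r,V)$. By (4),

$$
\Gamma_k=I(\hat Y_r;Y_r|X_r,V)-K_k .
$$

Fix $\hat R>I(\hat Y_r;Y_r|X_r,V)$. We use $b$ blocks of length $n$. User 1 sends a new message in each of the first $b-1$ blocks. User 2 repeats one long message, as in [4].

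*1) Codebook generation.* Compression indices lie in $[1:2^{n\hat R}]$. Independently for each block $j$, draw the following words memorylessly, and independently given their parent words:

- $x_1^n(m_{1j})$ from $p(x_1)$, for $m_{1j}\in[1:2^{nR_1}]$;
- $v^n(s_{j-2})$ from $p(v)$;
- $x_2^n(m_2|s_{j-2})$ from $p(x_2|v)$, for $m_2\in[1:2^{nbR_2}]$;
- $x_r^n(s_{j-1}|s_{j-2})$ from $p(x_r|v)$;
- $\hat y_r^n(s_j|s_{j-1},s_{j-2})$ from $p(\hat y_r|x_r,v)$.

Set $s_{-1}=s_0=m_{1b}=1$.

*2) Encoding.* In block $j$ the three nodes send $x_1^n(m_{1j})$, $x_2^n(m_2|s_{j-2})$ and $x_r^n(s_{j-1}|s_{j-2})$. User 2 uses its estimate of $s_{j-2}$. After the block, the relay chooses $s_j$ with probability proportional to

$$
\prod_{i=1}^n p\big(y_{ri}\,\big|\,\hat y_{ri}(s_j|s_{j-1},s_{j-2}),x_{ri},v_i\big).
$$

This is the likelihood encoder [28]. Its randomness can be fixed together with the codebooks.

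*3) Decoding.* After block $j+1$, user 2 already has $s_1,\dots,s_{j-1}$. It looks for the unique $(m_{1j},s_j)$ such that $(v^n,x_1^n,x_2^n,x_r^n,\hat y_r^n,y_2^n)$ is typical in block $j$ and $(v^n,x_2^n,x_r^n,y_2^n)$ is typical in block $j+1$. Thus $s_j$ is available in time for block $j+2$.

After block $b$, user 1 looks for the unique $m_2$ such that, for some $(s_1,\dots,s_b)$, the tuple $(v^n,x_1^n,x_2^n,x_r^n,\hat y_r^n,y_1^n)$ is typical in every block.

*4) Error analysis.* We may give user 2 the true past indices, since this changes nothing before its first error.

The conditional soft-covering lemma [27] states that, for $\hat R>I(\hat Y_r;Y_r|X_r,V)$, the average over $s_j$ of the likelihoods in item 2) approaches $\prod_ip(y_{ri}|x_{ri},v_i)$ in expected total variation. Apply it to each of the $b$ blocks. Up to a vanishing change in probability, we may then assume that:

- the true indices are independent and uniform;
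- the true words and the outputs are i.i.d. according to (4);
- all other words are drawn independently given their parents.

In particular, the true tuples are typical with probability tending to one.

A wrong candidate at user 2 has a wrong message, a wrong index, or both. By the joint typicality lemma [26], these three events have vanishing probability if, respectively,

$$
\begin{aligned}
R_1&<I(X_1;Y_2,\hat Y_r|X_2,X_r,V),\\
\hat R&<K_1+I(X_r;Y_2|X_2,V),\\
R_1+\hat R&<K_1+I(X_1,X_r;Y_2|X_2,V).
\end{aligned}
$$

For $\hat R$ near its lower limit, these follow from $R_1<\Phi_1$, (7) and $R_1<\Psi_1$.

For user 1, put

$$
I_v=I(V;Y_1|X_1),\quad I_r=I(X_r;Y_1|X_1,V),\quad E_0=\Phi_2,\quad E_1=I(X_2;Y_1|X_1,X_r,V)+K_2 .
$$

The chain rule gives $E_1\ge E_0$. Fix a wrong $m_2$ and a candidate index sequence. Let $e_j=1$ if the candidate $s_j$ is wrong, and $e_j=0$ otherwise. The probability of passing the test in block $j$ has exponent

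- $I_v+I_r+E_1$ if $e_{j-2}=1$;
- $I_r+E_1$ if $e_{j-2}=0$ and $e_{j-1}=1$;
- $E_{e_j}$ if $e_{j-2}=e_{j-1}=0$.

In each case the exponent is at least $e_{j-2}I_v+e_{j-1}I_r+E_{e_j}$. The blocks are independent given the true indices, and at most $2^{n\hat R\sum_je_j}$ sequences share a pattern $(e_j)$. Collect the terms that contain each $e_j$. The union bound then vanishes if

$$
bR_2<(b-2)\min\{E_0,\ E_1+I_r+I_v-\hat R\}-2\hat R .
$$

As $\hat R$ decreases to its limit, $E_1+I_r+I_v-\hat R$ tends to $\Psi_2'$. Letting $b\to\infty$ proves (b) for constant $U_1,U_2$. A message of rate zero has no wrong candidates, which accounts for the positive part in (6).

For (a), delete $v^n$ and the index $s_{j-2}$. Let both users repeat long messages and decode as user 1 did. This is noisy network coding, and the same calculation gives (6). With the same code, user $\bar k$ may instead test only $(x_1^n,x_2^n,y_{\bar k}^n)$. This succeeds if

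$$
R_k<I(X_k;Y_{\bar k}|X_{\bar k})=I(X_k,X_r;Y_{\bar k}|X_{\bar k})-I(X_r;Y_{\bar k}|X_1,X_2),
$$

which proves the last sentence of (a).

*5) The computed layer.* Now let $U_1,U_2$ be arbitrary. We apply the case just proved to $\ell$ channel uses, viewed as one symbol. Bold letters denote $\ell$ independent copies of (4).

Fix $\gamma>0$. Let $\Lambda$ be an independent, uniformly random matrix over $\mathbb F$ with $\ell$ columns and $\lceil\ell(\Delta+\gamma)/\log|\mathbb F|\rceil$ rows. Put $\Sigma_k=\Lambda\mathbf U_k$. The new inputs are $X_k^*=(\mathbf U_k,\mathbf X_k)$ and $X_r^*=\mathbf X_r$, where the channel ignores $\mathbf U_k$. The new auxiliary variables are

$$
\begin{aligned}
&\text{in (a):}\quad Q^*=(\mathbf Q,\Lambda,\Sigma_1,\Sigma_2),\quad V^*\text{ constant};\\
&\text{in (b):}\quad Q^*=(\mathbf Q,\Lambda,\Sigma_1),\quad V^*=(\mathbf V,\Sigma_2).
\end{aligned}
$$

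Given $\Lambda$, each $\Sigma_k$ is a function of $X_k^*$ alone. Hence the new inputs factor as (4) requires.

From $(Q^*,V^*)$ the relay knows $\Lambda\mathbf W=\Sigma_1+\Sigma_2$. Let $\hat{\mathbf W}$ be a sequence with this syndrome that is jointly typical with $(\mathbf Y_r,\mathbf X_r,\mathbf V,\mathbf Q)$, or a fixed sequence if there is none. There are at most $2^{\ell(\Delta+\gamma/2)}$ typical candidates. Each wrong one has the right syndrome with probability at most $2^{-\ell(\Delta+\gamma)}$. So $\Pr(\hat{\mathbf W}\ne\mathbf W)\to0$.

Let $\hat Y_r^*$ consist of $\hat{\mathbf W}$ and the output of the memoryless test channel in (4), run with $\hat{\mathbf W}$ in place of $\mathbf W$. It can be coupled to equal $(\mathbf W,\hat{\mathbf Y}_r)$ with probability tending to one. By Fano's inequality, exchanging the two changes each mutual information by $o(\ell)$.

We evaluate the terms for the new variables, suppressing the conditioning on $(\mathbf Q,\Lambda)$. Since $\mathbf W,\Sigma_1,\Sigma_2$ are functions of the inputs, the compression term is $\ell\Gamma_k+o(\ell)$. Since $W$ and $U_{\bar k}$ determine $U_k$,

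$$
\begin{aligned}
I(X_k^*;\mathbf Y_{\bar k},\mathbf W,\hat{\mathbf Y}_r|X_{\bar k}^*,\mathbf X_r,\mathbf V,\Sigma_k)
&\ge I(X_k^*;\mathbf Y_{\bar k},\mathbf W,\hat{\mathbf Y}_r|X_{\bar k}^*,\mathbf X_r,\mathbf V)-H(\Sigma_k)\\
&\ge\ell(\Phi_k-\gamma)-o(\ell).
\end{aligned}
$$

Next let $\mathbf O=(X_{\bar k}^*,\mathbf Y_{\bar k},\mathbf V,\mathbf Q)$. For fixed $(\mathbf U_k,\mathbf O)$, the mean over $\Lambda$ of $p(\Sigma_k|\mathbf O,\Lambda)$ is at most $p(\mathbf U_k|\mathbf O)+2^{-\ell(\Delta+\gamma)}$. Jensen's inequality and the law of large numbers give

$$
H(\Sigma_k|\mathbf O,\Lambda)\ge\ell\min\{\Delta+\gamma,\ H(U_k|X_{\bar k},Y_{\bar k},V)\}-o(\ell).\tag{9}
$$

Therefore

$$
\begin{aligned}
I(X_k^*,\mathbf X_r;\mathbf Y_{\bar k}|X_{\bar k}^*,\mathbf V,\Sigma_k)
&=\ell I(X_k,X_r;Y_{\bar k}|X_{\bar k},V)-I(\Sigma_k;\mathbf Y_{\bar k}|X_{\bar k}^*,\mathbf V)\\
&\ge\ell(\Psi_k+\Gamma_k-\gamma)-o(\ell).
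\end{aligned}
$$

The alternative penalty in (a) equals $\ell I(X_r;Y_{\bar k}|X_1,X_2)$.

In (b), $Q^*$ does not contain $\Sigma_2$, so the first term of (8) equals $\ell I(X_2,X_r;Y_1|X_1)$. Also, $\Sigma_1$ is independent of $(\mathbf X_r,X_2^*,\mathbf V)$ given $(\mathbf Q,\Lambda)$. The right side of (7) for the new variables is therefore at least $\ell I(X_r;Y_2|X_2,V)$, and (7) holds for them when $\ell$ is large.

Divide by $\ell$, let $\ell\to\infty$, and then let $\gamma\to0$. ∎

### B. Comparison with Compress-Forward without Binning

**Theorem 2** [Zhong and Vu [1]; Lim, Kim, El Gamal and Chung [4]]. *For any $p(x_1)p(x_2)p(x_r)p(\hat y_r|y_r,x_r)$, noisy network coding achieves the pairs that satisfy, for $k=1,2$,*

$$
R_k\le\min\{I(X_k;Y_{\bar k},\hat Y_r|X_{\bar k},X_r),\ I(X_k,X_r;Y_{\bar k}|X_{\bar k})-I(\hat Y_r;Y_r|X_1,X_2,X_r,Y_{\bar k})\}.\tag{10}
$$

*Compress-forward without binning achieves them if, in addition,*

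$$
I(\hat Y_r;Y_r|X_1,X_2,X_r,Y_k)\le I(X_r;Y_k|X_k),\qquad k=1,2.\tag{11}
$$

Theorem 1(a) with constant $Q,U_1,U_2$ gives (10) without (11). Section IV shows that the enlargement is strict on Gaussian channels.

*Remark 1.* The sum $W$ is a function of the users' variables, so forwarding it adds nothing to $\Gamma_k$. The price is that each user gives up a syndrome of rate $\Delta$. In part (b), the syndrome of user 2 carries information about an earlier compression index. This removes the last term of $\Psi_2$, even when $V$ is constant.

*Remark 2.* The improvement is in rate. The scheme does not keep the one-block decoding delay of [1].

## IV. Gaussian Two-Way Relay Channel

### A. Achievable Rate Region

We let the relay compress in a fraction $\mu$ of the channel uses and compute in the rest. The two modes are coded jointly.

**Corollary 1.** *Let $\mu\in[0,1]$, $t\in[0,1)$ and $\lambda\in(0,1]$, and assume $A_1A_2>0$ if $\mu<1$. Put $\lambda_1=0$, $\lambda_2=1-\lambda$, and*

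$$
\begin{aligned}
a_k&=(N_k+tA_k)^\mu(\lambda A_k+\lambda_kN_k)^{1-\mu},\\
b_k&=(1-t)^\mu D_k,\\
c_k&=b_k\left(\lambda_k+\lambda A_k(1+B_k)/D_k\right)^{1-\mu}.
\end{aligned}\tag{12}
$$

*Restricted encoders achieve all pairs with $2^{2R_k}\le\max\{1,\min\{a_k,b_k,c_k\}\}$ for $k=1,2$. Either one of the following changes is also allowed.*

1. *The factor $(1-t)^\mu$ in $b_2$ and $c_2$ is replaced by $1/(1+B_2)$.*
2. *If $b_1>N_1$ and user 2 may use its past outputs, $c_2$ is omitted.*

*Proof.* Take independent $\mathcal N(0,P)$ inputs, constant $V$, and a binary $Q$ that selects the mode.

With probability $\mu$, let $U_1=U_2=0$ and $\hat Y_r=Y_r+\hat Z$, where $\hat Z$ is independent Gaussian noise of variance $(1-t)/t$. If $t=0$, let $\hat Y_r$ be constant. This mode contributes $\frac\mu2\log(N_k+tA_k)$ to $\Phi_k$ and $-\frac\mu2\log(1-t)$ to $\Gamma_k$.

With probability $1-\mu$, let $\hat Y_r$ be constant and put

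$$
\tilde U_k=g_{rk}X_k+\tilde E_k,\qquad U_k=\lfloor m\tilde U_k\rfloor\bmod p .
$$

Here $\tilde E_k$ is independent Gaussian noise of variance $q_k=\lambda_k/\lambda$, and $p$ is prime. We let $p\to\infty$ and then $m\to\infty$.

The integer $\lfloor m\tilde U_k\rfloor$ has finite entropy, so its entropy given $U_k$ vanishes as $p\to\infty$. Under any conditioning, $H(\lfloor m\tilde U_k\rfloor|\cdot)\ge h(\tilde U_k|\cdot)+\log m$. Writing $c=\log m+\frac12\log(2\pi e)$, we obtain in this mode

$$
\begin{aligned}
H(U_k)&\ge c+\tfrac12\log(A_k+q_k)-o(1),\\
H(U_k|X_{\bar k},Y_{\bar k})&\ge c+\tfrac12\log\big(q_k+A_k(1+B_k)/D_k\big)-o(1),\\
H(W|Y_r,X_r)&\le c-\tfrac12\log\lambda+o(1),\\
I(X_k;Y_{\bar k}|U_1,U_2,X_{\bar k},X_r)&\ge C\big(S_kq_k/(A_k+q_k)\big).
\end{aligned}
$$

For the third line, add an independent uniform variable on $[0,1]$ to $\lfloor m\tilde U_1\rfloor+\lfloor m\tilde U_2\rfloor$. The result differs from $mY_r$ by a variable of second moment at most $(m/\sqrt\lambda+2)^2$, and the Gaussian maximum-entropy bound applies. For the fourth line, conditioning on $\tilde U_k$ in place of $U_k$ can only reduce the mutual information.

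In both modes, $I(X_k,X_r;Y_{\bar k}|X_{\bar k})=\frac12\log D_k$. The constant $c$ cancels in (5), so in the limit $2^{2\Phi_k}\ge a_k$ and $2^{2\Psi_k}\ge\min\{b_k,c_k\}$. Moreover, $I(X_r;Y_1|X_1,X_2)=C(B_2)$, $2^{2\Psi_2'}=b_2$, and (7) reads $b_1>N_1$.

For fixed $m$ and $p$, the $U_k$ are finite-valued. Theorem 1 applies after the standard discretization of the other variables [26, Sec. 3.4], starting from powers slightly below $P$. Codewords that violate the power constraint are replaced by zero, which affects the transmitted words with vanishing probability. ∎

### B. Comparison with the Cut-Set Bound

**Theorem 3.** *For all gains and all $P$ in (1), restricted encoders achieve*

$$
R_k=\left[\tfrac12\log T_k-\tfrac12\right]^+,\qquad k=1,2,
$$

*simultaneously. In particular, Theorem 1(a) is within 1/2 bit per user of the cut-set bound.*

The proof uses three estimates for a single direction. The second is the one-way half-bit bound for compress-forward [11].

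**Lemma 1.** *For either $k$, with the subscript omitted,*

$$
T\le\min\{F,2D\},\qquad T\le\frac{2FD}{A+D},\qquad T^2\le D(A+D).\tag{13}
$$

*Proof.* The first estimate follows at once from (3). Let $\rho$ attain (3), and put $x=1-T/F\in[0,1)$. Then $\rho^2(S+A)\le xF$. Since $SF\le N(S+A)$, this gives $\rho^2S\le xN$. Hence $(1-x)(N+A)=T\le N+B+2\sqrt{xNB}$, that is,

$$
\sqrt{(1-x)A}\le\sqrt{xN}+\sqrt B.\tag{14}
$$

By Cauchy-Schwarz, $(1-x)A\le(1+x)D$. Thus $(1-x)(A+D)\le2D$, which is the second estimate.

Taking $\rho=0$ in (3) shows that $T\ge N$, so $(1-x)A\ge xN$. Then (14) gives $B\ge(\sqrt{(1-x)A}-\sqrt{xN})^2$. Two more uses of Cauchy-Schwarz yield

$$
T-B\le(1-2x)N+2\sqrt{x(1-x)}\sqrt{AN}\le\sqrt{NF}
$$

and $T^2\le(\sqrt{NF}+B)^2\le(N+B)(F+B)=D(A+D)$. ∎

*Proof of Theorem 3.* It suffices to choose parameters in Corollary 1 with $a_k,b_k,c_k\ge T_k/2$ for both $k$.

*Case 1: $A_k\le N_k$ for both $k$.* Take $\mu=1$ and $t=0$. Then $a_k=N_k\ge F_k/2$ and $b_k=c_k=D_k$. The first estimate in (13) finishes this case.

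*Case 2: $A_k>N_k$ for both $k$.* Take $\mu=0$ and $\lambda=1$. Then $c_k\ge a_k=A_k\ge F_k/2$ and $b_k=D_k$, and the same estimate applies.

*Case 3: after relabeling the users, $A_1>N_1$ and $A_2\le N_2$.* Put

$$
s=\frac{N_1}{A_1}<1,\qquad z=\frac{A_2}{D_2}\le1,\qquad t=\min\left\{\frac{1-s}2,\ \frac{B_1}{A_1+D_1}\right\}.
$$

At the first value in this minimum, $N_1+tA_1=F_1/2$. At the second, $N_1+tA_1=(1-t)D_1=F_1D_1/(A_1+D_1)$. Lemma 1 therefore gives

$$
N_1+tA_1\ge\frac{T_1}2,\qquad(1-t)D_1\ge\frac{T_1}2,\qquad T_2^2\le(1+z)D_2^2.\tag{15}
$$

We also have $2(1-t)\ge1+s$.

Suppose first that $s\ge z/2$, and take $\mu=1$. The bounds for user 1 follow from (15). For user 2, $a_2\ge N_2\ge F_2/2$, and

$$
2b_2=2c_2\ge(1+s)D_2\ge\sqrt{1+z}\,D_2\ge T_2 .
$$

Suppose now that $s<z/2$. Then $A_2>0$ and $s<1/2$. Take $\mu=1/2$ and $\lambda=(1+s)/2$, so that $\lambda A_1=F_1/2\ge T_1/2$. For user 1,

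$$
a_1^2=(N_1+tA_1)\,\lambda A_1,\qquad b_1\ge(1-t)D_1,\qquad c_1^2\ge(1-t)D_1\,\lambda A_1,
$$

and (15) gives $a_1,b_1,c_1\ge T_1/2$. For user 2,

$$
\begin{aligned}
4a_2^2&\ge2N_2\big[(1+s)A_2+(1-s)N_2\big]=F_2^2+(N_2-A_2)(F_2-2sN_2)\ge F_2^2,\\
4b_2^2&=4(1-t)D_2^2\ge2D_2^2\ge(1+z)D_2^2,\\
4c_2^2&\ge(1+s)\big[1-s+(1+s)z\big]D_2^2\ge\big[1+z+s(2z-s)\big]D_2^2\ge(1+z)D_2^2 .
\end{aligned}
$$

Each final expression is at least $T_2^2$, by (13) and (15). ∎

### C. Comparison with Noisy Network Coding

Evaluating (10) with $\mathcal N(0,P)$ inputs and Gaussian quantization noise of variance $\sigma^2$ gives the case $\mu=1$, $t=1/(1+\sigma^2)$ of (12). We call this the Gaussian noisy network coding region. The Gaussian region of [1, Corollary 1] has the further constraint $t\le\min_kB_k/D_k$.

**Theorem 4.** *The worst-case gap of the Gaussian noisy network coding region is exactly $\frac12\log3$. That of the Gaussian region of [1] is infinite.*

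*Proof.* With $\mu=1$ and $t=1/3$, we have $a_k\ge F_k/3\ge T_k/3$ and $b_k=c_k=2D_k/3\ge T_k/3$. This gives the upper bound.

For the lower bound, let $\kappa\to\infty$ with

$$
(S_1,A_1,B_1)=(0,\kappa,\kappa^2),\qquad(S_2,A_2,B_2)=(\kappa,\kappa^2,\kappa).
$$

In (2), take Gaussian inputs with $X_1$ independent of $(X_2,X_r)$. Let $X_2$ and $X_r$ add coherently at user 1, with $1-\rho^2=\kappa^{-1/2}$. This gives a cut-set point with $2^{2R_1}\sim\kappa$ and $2^{2R_2}\sim4\kappa$. Every point with $\mu=1$ satisfies

$$
\frac{2^{2R_1}}{\kappa}+\frac{2^{2R_2}}{2\kappa}\le t+(1-t)+o(1).
$$

A gap of $\delta$ thus requires $3\cdot2^{-2\delta}\le1$.

Finally, on Family I of the next subsection, the constraint of [1] forces $t\le\kappa^{-3}$. Then $R_1\le C(\kappa^{-2})$, while the cut-set bound allows $R_1=C(\kappa)$. ∎

*Remark 3.* Ordinary time sharing between the Gaussian noisy network coding region and the lattice region of [15] does not give Theorem 3 either. Take $(S_1,A_1,B_1)=(0,\kappa,\kappa^2)$ and $(S_2,A_2,B_2)=(16\kappa,4\kappa,\kappa)$. The cut-set point with $\rho=1/5$ shows that a half-bit gap needs $2^{2(R_1+R_2)}\ge(4.65-o(1))\kappa^2$. The first region gives at most $(4.25+o(1))\kappa^2$. The second has $R_k\le C(A_k)$ and gives at most $(4+o(1))\kappa^2$.

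### D. Comparison with Optimal Codes

Let $\kappa\to\infty$ with $S_1=0$, $A_1=\kappa$, $A_2=\kappa^2$ and $S_2=\kappa^6$. Consider two choices of downlinks:

- Family I: $B_1=\kappa^2$ and $B_2=\kappa^3$.
- Family II: $B_1=\kappa$ and $B_2=0$.

Independent inputs in (2) give $2^{2R_k}=\min\{F_k,D_k\}$, and always $T_k\le F_k$. So in both families the cut-set region is, up to $o(1)$, the rectangle with corner $(\frac12\log A_1,\frac12\log S_2)$. Call $(\alpha_1,\alpha_2)\in(0,1]^2$ *attainable* if there are achievable pairs with

$$
2^{2R_1}/A_1\to\alpha_1,\qquad 2^{2R_2}/S_2\to\alpha_2 .
$$

The limiting gap of user $k$ is then $\frac12\log(1/\alpha_k)$.

**Theorem 5.** *The attainable pairs are exactly those that satisfy*

- *(i) $\alpha_1+\alpha_2\le1$, in Family I with both encoders restricted;*
- *(ii) $\alpha_1+\alpha_2^2\le1$, in Family I with only the encoder of user 1 restricted;*
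- *(iii) $\alpha_1+\alpha_1\alpha_2\le1$, in Family II with arbitrary encoders.*

*In each case they are attained by Corollary 1.*

The converse uses the next lemma. When $Y$ is $X$ plus independent white Gaussian noise and $X\to Y\to\Theta$ is a Markov chain, it reduces to Courtade's inequality [23]. The proof uses a monotone change of variables, as in [24], and a tensorization of the kind used for interactive protocols in [25].

**Lemma 2.** *Let $X,Y\in\mathbb R^n$ have finite second moments, with $h(X,Y|\Theta)>-\infty$. Suppose that their density given $\Theta=\theta$ is $f_\theta(x)g_\theta(y)e^{x\cdot y/\nu}$, where $\nu>0$ and $f_\theta,g_\theta$ are positive. Then*

$$
2^{-\frac2nI(X;Y|\Theta)}+\frac{2^{\frac2n[h(X|Y,\Theta)+h(Y|X,\Theta)]}}{(2\pi e\nu)^2}\le1.\tag{16}
$$

*Proof.* Rescale so that $\nu=1$. Write $\mathsf N(\cdot)=2^{2h(\cdot)}/(2\pi e)$, and recall that variance is at least entropy power.

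First let $n=1$ and let $\Theta$ be constant. Let $\xi$ be the increasing map for which $\Xi=\xi(Y)$ is standard normal. It is locally absolutely continuous with $\xi'>0$ almost everywhere, and

$$
\mathbb E\log\xi'(Y)=h(\Xi)-h(Y)=-\tfrac12\log\mathsf N(Y).
$$

Put $m(x)=\mathbb E[\Xi|X=x]$. The Laplace transforms of $g$ and $|\xi|g$ are finite for almost every $x$, and hence for every $x$ by convexity. We may therefore differentiate to get $m'(x)=\operatorname{Cov}(\Xi,Y|X=x)$.

Let $\omega(y)=\int_0^y\sqrt{\xi'}$. By Cauchy-Schwarz, $(y-y')(\xi(y)-\xi(y'))\ge(\omega(y)-\omega(y'))^2$. Averaging over two conditionally independent copies of $Y$ gives

$$
m'(x)\ge\operatorname{Var}(\omega(Y)|X=x)\ge\mathsf N(Y|X=x)\,2^{\mathbb E[\log\xi'(Y)|X=x]} .
$$

Thus $m$ is increasing, and $\mathbb E\log m'(X)\ge\log\mathsf N(Y|X)-\frac12\log\mathsf N(Y)$. It follows that

$$
\operatorname{Var}m(X)\ge\mathsf N(X)\,2^{2\mathbb E\log m'(X)}\ge\frac{\mathsf N(X)\mathsf N(Y|X)^2}{\mathsf N(Y)}=\mathsf N(X|Y)\,\mathsf N(Y|X).
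$$

Also $\mathbb E\operatorname{Var}(\Xi|X)\ge\mathsf N(\Xi|X)=2^{-2I(X;Y)}$. These two variances sum to $\operatorname{Var}\Xi=1$, which proves (16) in this case.

In general, put $\Theta_i=(\Theta,X^{i-1},Y_{i+1}^n)$. Given $\Theta_i$, the only factor of the density that couples the remaining coordinates of $X$ and $Y$ is $e^{x_iy_i}$. So the scalar case applies to $(X_i,Y_i)$ for almost every value of $\Theta_i$. The chain rule gives

$$
\begin{aligned}
I(X;Y|\Theta)&\ge\textstyle\sum_iI(X_i;Y_i|\Theta_i),\\
h(X|Y,\Theta)&\le\textstyle\sum_ih(X_i|Y_i,\Theta_i),\\
h(Y|X,\Theta)&\le\textstyle\sum_ih(Y_i|X_i,\Theta_i).
\end{aligned}
$$

Average the scalar inequality over $i$ and $\Theta_i$, and use convexity of the exponential. ∎

*Proof of Theorem 5.*

*1) Achievability.* Each of the three conditions implies $\alpha_1<1$. Take $t=\lambda=\alpha_1$ in Corollary 1.

For (i), take $\mu=1$. The limiting pair is $(t,1-t)$.

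For (ii), take $\mu=1/2$. Since $b_1\to\infty$, we may omit $c_2$. Then $a_1\sim tA_1$, while $b_1/A_1$ and $c_1/A_1$ tend to infinity. Also $a_2\sim b_2\sim\sqrt{1-t}\,S_2$. The limiting pair is $(t,\sqrt{1-t})$.

For (iii), use the first change allowed in Corollary 1. The limiting pair is

$$
\big(\min\{t,(1-t)^\mu\},\ (1-t)^{1-\mu}\big).
$$

Choose $\mu$ so that $(1-t)^\mu=\max\{t,1-t\}$. The pair becomes $(\alpha_1,\min\{1,(1-\alpha_1)/\alpha_1\})$, as required.

*2) A converse inequality common to all three cases.* Fix a code of length $n$. Below, variables without a time index are $n$-vectors, and $\eta(a)=\frac n2\log(2\pi ea)$. By Fano's inequality it suffices to bound $\frac1nI(M_k;Y_{\bar k}|M_{\bar k})$, which we again call $R_k$.

Fix $\epsilon\in(0,1)$ and put $\nu=1-\epsilon$. Split $Z_r=Z'+Z''$ into independent white Gaussian parts of variances $\epsilon$ and $\nu$. Let $\tilde Z$ be independent white Gaussian noise of variance $1/\epsilon$. Define

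$$
G=g_{r1}X_1+g_{r2}X_2+Z',\qquad Y=Y_r=G+Z'',\qquad J=Y_2,\qquad L=Y+\tilde Z .
$$

Put $M=(M_1,M_2)$ and $\Omega=(M,Z_1)$, and define $r$ and $d$ by

$$
nr=h(J|M)-\eta(1),\qquad nd=\eta(\nu)-h(G|Y,J).
$$

Informally, $r$ measures the noise that the relay forwards, and $d$ measures how much noise it can remove.

In each case, either user 1 is restricted or $g_{1r}=0$. So $X_{1i}$ and $X_{2i}$ are functions of $(\Omega,J^{i-1})$. Since $S_1=0$, we have $J=g_{2r}X_r+Z_2$. Let $\varphi_a$ be the $\mathcal N(0,a)$ density. Given $\Omega$, the density of $(G,Y,J,L)$ at $(u,y,j,l)$ is

$$
\prod_i\varphi_\epsilon\big(u_i-\psi_i(\Omega,j^{i-1})\big)\,\varphi_\nu(y_i-u_i)\,\varphi_1\big(j_i-g_{2r}x_{ri}(y^{i-1})\big)\,\varphi_{1/\epsilon}(l_i-y_i)\tag{17}
$$

for certain functions $\psi_i$. Averaging over $\Omega$ affects only the first factors, which do not involve $y$. Hence Lemma 2 applies to $(G,Y)$ with $\Theta=(J,L)$. The entropies are finite by (17) and the power constraints.

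By (17), $h(G,Y,J,L|\Omega)=\eta(\epsilon)+\eta(\nu)+\eta(1)+\eta(1/\epsilon)$. Also $h(G|J,L,\Omega)\le\eta(\epsilon)$. Therefore

$$
h(Y|G,J,L)\ge h(Y|G,J,L,\Omega)\ge\eta(\nu)+\eta(1)+\eta(1/\epsilon)-h(J,L|\Omega).\tag{18}
$$

Next, the chain rule gives

$$
h(Y,J,L)=\sum_ih(Y_i|Y^{i-1},J^i)+\eta(1)+\eta(1/\epsilon),
$$

where $Y_i$ denotes the $i$th coordinate of $Y$. Conditioning on $(Y^{i-1},\tilde Z^i)$ shows that $h(L_i|L^{i-1},J^i)\ge h(Y_i|Y^{i-1},J^i)$. Subtracting $h(J,L)$, we obtain

$$
h(Y|J,L)\le\eta(1)+\eta(1/\epsilon)-\sum_ih(J_i|J^{i-1},L^{i-1}).\tag{19}
$$

Since $X_{2i}$ is a function of $(M_2,J^{i-1})$, conditioning on $M_2$ gives

$$
\begin{aligned}
\sum_ih(J_i|J^{i-1},L^{i-1})&\ge h(J,L|M_2)-\sum_ih(L_i|L^{i-1},J^i,M_2)\\
&\ge nR_1+h(J,L|\Omega)-\eta(A_1+1+1/\epsilon).
\end{aligned}\tag{20}
$$

Together, (18)–(20) yield

$$
I(G;Y|J,L)\le\eta(A_1+1+1/\epsilon)-\eta(\nu)-nR_1 .
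$$

Further, $h(J,L|\Omega)\le h(J|M)+\eta(1+1/\epsilon)$. So (18) also gives $h(Y|G,J,L)\ge\eta(\nu)-nr-nC(\epsilon)$. Finally, $h(G|Y,J,L)=\eta(\nu)-nd$. Substituting these three relations into (16) gives

$$
\frac{\nu\,2^{2R_1}}{A_1+1+1/\epsilon}+\frac{2^{-2(d+r)}}{1+\epsilon}\le1.\tag{21}
$$

*3) A bound on $d$.* Let $nI_0=I(\Omega;G,Y,J)$ and $\Pi=1+(\sqrt{A_1}+\sqrt{A_2})^2$, so that $\Pi\sim A_2$. We have $h(G,Y,J)=nI_0+\eta(\epsilon)+\eta(\nu)+\eta(1)$ and $h(Y,J)\le\eta(\Pi)+\eta(1)$. Hence

$$
d\le\tfrac12\log(\Pi/\epsilon)-I_0.\tag{22}
$$

The output of user 1 satisfies

$$
Y_{1i}-\frac{g_{12}}{g_{r2}}(G_i-g_{r1}X_{1i})=g_{1r}X_{ri}+Z_{1i}-\frac{g_{12}}{g_{r2}}Z_i',\tag{23}
$$

and the three terms on the right are independent. Now $X_{1i}$ is a function of $(M_1,Y_1^{i-1})$, and $X_r$ is a function of $Y$. So $h(Y_1|G,Y,M_1)\le\eta(1+\epsilon S_2/A_2)$. The chain rule over time gives $h(Y_1,G,Y,J|M)=\eta(1)+h(G,Y,J|\Omega)$. Consequently,

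$$
nR_2\le I(M_2;Y_1,G,Y,J|M_1)\le nI_0+nC(\epsilon S_2/A_2).
$$

With (22), this gives

$$
2^{-2d}\ge\frac{\epsilon\,2^{2R_2}}{\Pi\,(1+\epsilon S_2/A_2)}\ge\alpha_2-o(1).\tag{24}
$$

Here and below, $o(1)$ refers to $n\to\infty$ followed by $\kappa\to\infty$, with $\epsilon$ fixed.

*4) The three cases.* In (iii), $nR_1\le h(J)-h(J|M)\le nC(B_1)-nr$. Since $B_1=A_1$, we get $2^{-2r}\ge\alpha_1-o(1)$. By (24), $2^{-2(d+r)}\ge\alpha_1\alpha_2-o(1)$.

In (i) and (ii), $Z_1$ is independent of $(M,J)$ and of all inputs, so $h(Y_1,J|M)\ge2\eta(1)+nr$. Also $h(J|Y_1,M)\le\eta(1+B_1/B_2)$, because

$$
J_i-\frac{g_{2r}}{g_{1r}}(Y_{1i}-g_{12}X_{2i})=Z_{2i}-\frac{g_{2r}}{g_{1r}}Z_{1i}
$$

and $X_{2i}$ is a function of $(M,J^{i-1})$. Hence

$$
h(Y_1|M)\ge\eta(1)+nr-nC(B_1/B_2).\tag{25}
$$

In (ii), the bound $nR_2\le h(Y_1)-h(Y_1|M)$ now gives

$$
R_2\le C\big((\sqrt{S_2}+\sqrt{B_2})^2\big)+C(B_1/B_2)-r .
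$$

So $2^{-2r}\ge\alpha_2-o(1)$, and (24) gives $2^{-2(d+r)}\ge\alpha_2^2-o(1)$.

In (i), both users' inputs are functions of $M$. Thus $G\to Y\to Y_1$ is a Markov chain given $M$, and $I(G;Y_1|M)\le I(G;Y|M)=-\frac n2\log\nu$. By (23) and (25),

$$
\begin{aligned}
nR_2&\le I(M_2;G|M_1)+h(Y_1|G,M_1)-h(Y_1|M)+I(G;Y_1|M)\\
&\le n\left[I_0+C(B_2+\epsilon S_2/A_2)-r+C(B_1/B_2)-\tfrac12\log\nu\right].
\end{aligned}
$$

Since $B_2=o(S_2/A_2)$, combining this with (22) gives $2^{-2(d+r)}\ge\nu\alpha_2-o(1)$.

In each case, insert the bound on $2^{-2(d+r)}$ into (21). Let $n\to\infty$, then $\kappa\to\infty$, and then $\epsilon\to0$. ∎

**Corollary 2.** *For the Gaussian TWRC (1), the capacity region with restricted encoders has worst-case gap exactly 1/2 bit. With arbitrary encoders, the worst-case gap lies between $\frac12\log\frac{1+\sqrt5}2\approx0.347$ and 1/2 bit.*

*Proof.* Theorem 3 gives both upper bounds. A gap of $\delta$ for all gains makes $\alpha_1=\alpha_2=2^{-2\delta}$ attainable. Theorem 5(i) then gives $2^{-2\delta}\le1/2$ for restricted encoders, and Theorem 5(iii) gives $2^{-2\delta}\le(\sqrt5-1)/2$ for arbitrary ones. ∎

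*Remark 4.* By parts (i) and (ii) of Theorem 5, for all large $\kappa$ in Family I, Theorem 1(b) contains pairs outside the capacity region for restricted encoders. The two-way regions of [1], [4], [7]–[9], [15] are all achieved with restricted encoders. No choice of their input laws or auxiliary variables, and no multi-letter extension of them, reaches these pairs.

### E. Numerical Results

The table gives the smallest common gap $\delta$ for the two users, in bits. The entries follow from (12) and Theorems 3–5. The last two columns are limits as $\kappa\to\infty$.

| Region | Worst case over gains | Family I | Family II |
|---|---|---|---|
| Gaussian region of [1] | $\infty$ | $\infty$ | $\infty$ |
| Gaussian noisy network coding | 0.792 | 0.5 | 0.5 |
| Theorem 1(a) | 0.5 | 0.5 | 0.347 |
| Capacity with restricted encoders | 0.5 | 0.5 | 0.347 |
| Theorem 1(a) and (b) together | at most 0.5 | 0.347 | 0.347 |

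## V. Conclusion

Adding a computed layer and user cooperation to compress-forward without binning gives an inner bound that contains the Zhong-Vu and noisy network coding regions. On the real scalar Gaussian channel with direct links, it is within half a bit per user of the cut-set bound for all gains, and this constant is optimal for restricted encoders. On some high-SNR channels, letting one user forward the compression index outperforms every code with restricted encoders. The optimal constant for arbitrary encoders remains open; it lies between 0.347 and 1/2 bit.
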